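# HOW UNSTABLE MAY THE SMOOTHER BE IN ADAPTING FOR HETEROSCEDASTICITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider one-step M-estimators whose weights come from an arbitrary smoother of the absolute residuals, with no sample splitting. Carroll, Ruppert & Stefanski proved adaptation under symmetric errors by assuming that the smoother moves very little when residuals are replaced by true errors. We show that their exponent cannot be improved, and we find sharp conditions of a different kind. The setting is linear regression with a bounded random design, a monotone score, and symmetric errors with finite variance and bounded Fisher information.

The answer depends on the preliminary estimate. Smoothers with error $a_N\to0$ and Lipschitz constant $L_N\ge N$ all adapt from every root-$N$ consistent start if and only if $a_N^2\min(N,\log L_N)\to0$. From least squares no rate is needed if $L_N\le2^{\lambda N}$ with $\lambda$ below an explicit design constant $\kappa$, while for $\lambda>\kappa$ even root-$N$ consistency can fail. From a root-$N$ consistent least absolute deviations fit through as many points as parameters, every consistent smoother adapts. If the Fisher information is infinite away from zero, generalized least squares can fail however slowly $L_N$ grows.

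Key Words and Phrases : Adaptation, heteroscedasticity, discretization, stability, least absolute deviations, number partitioning.

## INTRODUCTION

We ask how little needs to be assumed about the method that estimates the weights in a heteroscedastic regression. The data are $N$ independent copies of $(y,x)$, with

$$y=d(x)^T\beta+\epsilon. \tag{1.1}$$

Here $\beta$ has dimension $q$ and, given $x$, the error is symmetric about zero with squared scale $v_0(x)$. One computes an $N^{1/2}$-consistent estimate $\hat\beta_*$, which we call the *start*, smooths the absolute residuals to estimate $v_0$, and takes one weighted Newton step. The procedure *adapts* if it is asymptotically equivalent to the one that uses $v_0$ itself.

Carroll (1982) and Robinson (1987) proved adaptation of generalized least squares for kernel and nearest neighbor smoothers. Carroll, Ruppert & Stefanski (1986), henceforth CRS, treated M-estimators and general smoothers. Their argument for symmetric errors has two parts. First, weights computed from the absolute errors are independent of the signs, and so do no harm. Second, the residuals may be exchanged for the errors. Let $\hat g$ and $\hat v_0$ be the outputs of the smoother on residuals and on errors, and let $\mathbb P_N$ denote the sample average. For the second part CRS require

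$$N^{\alpha(2)-\delta}\,\mathbb P_N(\hat g-\hat v_0)^2\xrightarrow{p}0\quad\text{for all }\delta>0,\text{ with }\alpha(2)>1. \tag{1.2}$$

Since the weights depend only on absolute values in either case, one might suspect that (1.2) is an artifact of the proof. However, least squares residuals $r_i$ satisfy

$$\sum_i d(x_i)\,|r_i|\,\mathrm{sign}(r_i)=0, \tag{1.3}$$

and a smoother can solve (1.3) for the signs. In this way we obtain a counterexample with $\alpha(2)=1$ and normal errors.

We then determine how unstable a smoother may be, measuring instability by its Lipschitz constant $L_N$ as a function of the start. Assume a bounded design, a monotone score, finite error variance and bounded Fisher information. There are three answers.

1. For an arbitrary start, smoothers with error $a_N\to0$, and $L_N\ge N$, the exact condition is $a_N^2\min(N,\log L_N)\to0$.
2. For the least squares start, the boundary is $L_N=2^{\kappa N}$, where $\kappa=1/q$ for designs in general position. With a smaller exponent, consistency of the smoother suffices. With a larger one, no rate slower than $N^{-1/2}$ does.
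3. For a least absolute deviations start through $q$ observations, consistency suffices and the smoother need not even be continuous.

There are several established ways to control estimated weights. Andrews (1994) uses stochastic equicontinuity, which restricts the complexity of the smoother. Chen, Syrgkanis & Austern (2022) require leave-one-out changes of order $o(N^{-1/2})$, and show that this is tight for general moment problems. Sample splitting, as in Bickel (1982), Schick (1986) and Chernozhukov et al. (2018), avoids such conditions by changing the estimator.

The closest earlier argument combines symmetry with Le Cam's device of rounding the start to a grid of mesh $N^{-1/2}$; see van der Vaart (1998, Section 25.8.1). CRS use this grid in their assumption (D.2). It retains about $\frac12\log_2N$ binary digits. We find that least squares can retain $\lambda N$ digits if $\lambda<\kappa$ and cannot if $\lambda>\kappa$, and that least absolute deviations needs no rounding.

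The first answer uses a principle from adaptive data analysis, that $k$ bits of information about the data can cause a bias of order $k^{1/2}$ standard errors (Russo & Zou, 2020). The second is related to random number partitioning. The scale $2^{-N/q}$ is familiar there from Borgs, Chayes & Pittel (2001) and Costello (2009), and Kızıldağ (2023) studies a planted version. We need a bound on every linear form in the signs, for designs that may put mass on subspaces. The first answer does not supply it, since for exponential $L_N$ it would demand $a_N=o(N^{-1/2})$.

Our counterexamples are built for the purpose. They limit what can be proved about general smoothers, and do not suggest that the usual ones fail. Unlike CRS, we do not treat nonlinear means or unbounded designs.

Section 2 defines the estimators and treats an arbitrary start. Sections 3 and 4 concern least squares and least absolute deviations. Section 5 drops the assumption on Fisher information. The proofs are collected in the Appendix.

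## SECTION 2 : Estimators and an Arbitrary Start

Write $d_i=d(x_i)$, $r_i(b)=y_i-d_i^Tb$, $w_0=1/v_0$ and $w_{0i}=w_0(x_i)$. A *smoother* is any sequence of measurable maps

$$\big(x_1,\dots,x_N;\ b;\ |r_1(b)|,\dots,|r_N(b)|\big)\ \longmapsto\ \big(w_1(b),\dots,w_N(b)\big)\in(0,\infty)^N .$$

The weight $w_i$ corresponds to $1/\hat g(x_i)$. It may use the $i$th absolute residual. It may also use the fitted values, as CRS suggest when the variance is a function of the mean.

For a score $\Psi$, put $\phi(r,w)=w^{1/2}\Psi(rw^{1/2})$ and $\phi_1(r,w)=w\Psi'(rw^{1/2})$. With $r$ and $w$ evaluated at the start, the estimator of CRS is

$$\hat\beta=\hat\beta_*+A_N^{-1}\,\mathbb P_N\{d\,\phi(r,w)\},\qquad A_N=\mathbb P_N\{dd^T\phi_1(r,w)\}. \tag{2.1}$$

Every start is understood to be $N^{1/2}$-consistent. Labels beginning with A to D refer to CRS, and our conditions are as follows.

**(E.1)** $d$ is bounded and $\Sigma=E\,dd^T$ is positive definite.

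**(E.2)** Given $x$, $\epsilon$ is symmetric about zero. Also $E\epsilon^2<\infty$, and $w_0$ is bounded away from zero and infinity.

**(E.3)** $\Psi$ is odd, Lipschitz, and continuously differentiable outside a finite set, on which we put $\Psi'=0$. The matrix $W_2=E\{dd^T\phi_1(\epsilon,w_0)\}$ is nonsingular.

**(E.4)** Given $x$, $\epsilon$ has a density $\omega_x=\zeta_x^2$, where $\zeta_x\ge0$ is absolutely continuous and $\sup_x\int(\zeta_x')^2<\infty$.

**(E.5)** $\Psi$ is nondecreasing, and positive on $(0,\infty)$.

Condition (E.5) is used only for counterexamples. It allows the identity and Huber's score.

The distance from the estimator with known weights is measured by

$$T_N=N^{1/2}(\hat\beta-\beta)-W_2^{-1}Z_N,\qquad Z_N=N^{1/2}\,\mathbb P_N\{d\,\phi(\epsilon,w_0)\}.$$

Adaptation means that $T_N\xrightarrow{p}0$. Put

$$\Delta_N^2(b)=\mathbb P_N\big[\{w(b)-w_0\}^2\{1+r^2(b)\}\big].$$

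A smoother is *consistent* if $\Delta_N(\hat\beta_*)\xrightarrow{p}0$, and has *accuracy* $a_N$ if $\Delta_N(\hat\beta_*)=O_p(a_N)$. For bounded weights, consistency is equivalent to $\mathbb P_N(w-w_0)^2\xrightarrow{p}0$.

A smoother has *sensitivity* $L_N$ if, with probability tending to one,

$$\max_i|w_i(b)-w_i(b')|\le L_N\|b-b'\|\quad\text{for all }b,b'\text{ within distance 1 of }\beta .$$

The first step isolates the role of the signs $s_i=\mathrm{sign}\,r_i(b)$, where $\mathrm{sign}\,0=0$. Define

$$R_N(b)=N^{-1/2}\sum_i d_i\,s_i\,\big\{\phi(|r_i(b)|,w_i(b))-\phi(|r_i(b)|,w_{0i})\big\}.$$

Call $u$ an *even direction* if it is a measurable function of the design, $b$ and the absolute residuals, with values in the unit ball of $\mathbb R^N$.

**LEMMA 1 :** Under (E.1)–(E.4), every consistent smoother satisfies $A_N\xrightarrow{p}W_2$ and

$$T_N=A_N^{-1}R_N(\hat\beta_*)+o_p(1).$$

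Each coordinate of $R_N(b)$ is bounded in absolute value by $C\Delta_N(b)|u^Ts|$, for a constant $C$ and some even direction $u$. □

**THEOREM 1 :** Assume (E.1)–(E.4). Let $a_N\to0$, $L_N\ge N$ and $\ell_N=\min(N,\log L_N)$.

(a) For every start and every smoother with accuracy $a_N$ and sensitivity $L_N$,
$$T_N=O_p(a_N\ell_N^{1/2})+o_p(1).$$

(b) If (E.5) also holds, there are a constant $c>0$, a start, and a smoother with sensitivity $L_N$ and $\max_i|w_i/w_{0i}-1|\le a_N$, such that
$$\|T_N\|\ge c\,a_N\ell_N^{1/2}-o_p(1).\qquad\square$$

Thus if $a_N^2=N^{-\alpha}$ with $0<\alpha\le1$, the sensitivity may be as large as $\exp\{o(N^\alpha)\}$, and no larger. The start in (b) stores information in its last digits. We next consider two starts that are used in practice.

## SECTION 3 : Starting from Least Squares

Define

$$\kappa=\inf_V\ \frac{P(d\notin V)}{q-\dim V}, \tag{3.1}$$

where $V$ ranges over the linear subspaces of $\mathbb R^q$ other than $\mathbb R^q$. By (E.1), $0<\kappa\le1/q$. If no such subspace has positive probability, then $\kappa=1/q$. In a one-way layout, $\kappa$ is the smallest cell probability.

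The constant has a combinatorial meaning. When (3.1) is computed from the empirical design, the base packing theorem of Edmonds (1965) identifies $\lfloor N\kappa\rfloor$ as the largest number of disjoint subsamples from each of which $\beta$ is estimable.

**THEOREM 2 :** Assume (E.1)–(E.4).

(a) Let $0<\lambda<\kappa$. From the least squares start, every consistent smoother with sensitivity $2^{\lambda N}$ adapts. If the start is least squares rounded to the grid $\delta_N\mathbb Z^q$, where $2^{-\lambda N}\le\delta_N=O(N^{-1/2})$, then every consistent smoother adapts.

(b) Let $\lambda>\kappa$ and assume (E.5). Let the start be least squares, either exact or rounded with mesh at most $2^{-\lambda N}$. There is a function $m\in[-1,1]^N$ of the design and the absolute residuals, with sensitivity $2^{\lambda N}$, that has the following property. Let $w^0$ be any consistent smoother that adapts, and let $a_N\to0$ with $N^{1/2}a_N\to\infty$. Then for the weights $w_i=w_i^0(1+a_Nm_i)$ and some $c>0$,
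$$P(\|\hat\beta-\beta\|\ge c\,a_N)\to1.\qquad\square$$

Taking $w^0=w_0$ in (b) gives a smoother with accuracy $a_N$ and sensitivity $2^{\lambda N}$, so the two parts match. Taking a feasible $w^0$ shows that the example requires no knowledge of $v_0$. We make no claim at $\lambda=\kappa$.

The smoother in (b) sums over all sign vectors. The next result shows that limiting the computation would not remove the difficulty.

**COROLLARY 1 :** Let $d\equiv1$, let $\Psi$ be the identity, let the errors be standard normal, and start from the sample mean. There is a smoother of the absolute residuals that satisfies (A.2), and (A.3) with $\alpha(2)=1$, for which $N^{1/2}|\hat\beta-\beta|\xrightarrow{p}\infty$. It runs in polynomial time, given the absolute residuals to $N^2$ binary places. □

The other requirements of CRS hold in this example, since the errors are symmetric and have all moments. Hence $\alpha(2)>1$ in their Theorem 1 cannot be weakened to $\alpha(2)\ge1$.

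## SECTION 4 : Starting from Least Absolute Deviations

When the design has full rank, $\sum|r_i(b)|$ has a minimizer that passes through $q$ observations with linearly independent $d_i$. We call such a minimizer *basic*.

**THEOREM 3 :** Assume (E.1)–(E.4), and let the start be an $N^{1/2}$-consistent basic least absolute deviations estimate. Then every consistent smoother adapts. □

The assumed rate for the start is standard when $\inf_x\omega_x(0)>0$; see Koenker (2005, Chapter 4). The smoother needs no rate and no continuity, and it may be tuned on the same absolute residuals to which it is applied. The reason is that the analogue of (1.3) does not involve the magnitudes $|r_i|$.

The theorem concerns a single step. Suppose that $v_0$ is constant and $\Psi$ is the identity. A smoother can return constant weights whenever some residual is zero, so that the first step produces least squares. At the second step it can behave as in Theorem 2(b).

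## SECTION 5 : Errors with Infinite Fisher Information

We now drop (E.4). Assume (E.1), let $\Psi$ be the identity and $w_0\equiv1$, and let $\epsilon$ be independent of $x$ with a symmetric law $F$ of finite variance. Let $H^2(h)$ be the supremum of $\int(\sqrt{dF}-\sqrt{dF_t})^2$ over the translates $F_t$ with $|t|\le h$.

Following Huber (1981), say that $F$ has *infinite information away from zero* if, for some $c_0>0$, there is no constant $C$ such that

$$\Big(\int\psi'\,dF\Big)^2\le C\int\psi^2\,dF \tag{5.1}$$

for all continuously differentiable $\psi$ with compact support in $(c_0,\infty)$.

**THEOREM 4 :** In this setting the following hold.

(a) Let the start lie on a grid with mesh of exact order $N^{-1/2}$. Every smoother with accuracy $a_N\to0$ satisfies
$$T_N=O_p\{a_NN^{1/2}H(N^{-1/2})\}+o_p(1).$$

(b) If $F$ is uniform on $[-1,1]$, accuracy $o(N^{-1/4})$ therefore suffices for such starts. Accuracy $N^{-1/4}$ does not, even when $d\equiv1$ and the start is the rounded mean.

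(c) Let $F$ have infinite information away from zero, and let $N^{1/2}(\hat\beta_*-\beta)$ have a limit law with no atom at zero. For every $L_N\to\infty$ there is a consistent smoother with sensitivity $L_N$ for which $N^{1/2}\|\hat\beta-\beta\|\xrightarrow{p}\infty$. □

CRS take the mean square rate $N^{-4/(4+p)}$ as their benchmark for a scale function of $p$ predictors. By (b), with uniform errors and a rounded start, this rate alone guarantees adaptation exactly when $p\le3$.

## Appendix

Constants $C$ and $c$ do not depend on $N$. "With high probability" means with probability tending to one. Let $D$ be the $N\times q$ design matrix, and write $\omega_i=\omega_{x_i}$. Where needed we restrict to the event, of high probability, that the smallest eigenvalue of $\mathbb P_Ndd^T$ is at least half that of $\Sigma$.

By (E.4), $\omega_x\le2\|\zeta_x\|_2\|\zeta_x'\|_2\le C$. By (E.3), $|\partial\phi/\partial w|\le C|r|$, so that

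$$|\phi(r,w)-\phi(r',w')|\le C|r|\,|w-w'|+Cw'|r-r'|. \tag{6.1}$$

**Proof of LEMMA 1 :** For small $\theta>0$, let $\chi_\theta(x,\epsilon)$ be the supremum of $|\phi_1(r,w)-\phi_1(\epsilon,w_0)|$ over $|r-\epsilon|\le\theta$ and $|w-w_0|\le\theta$. By bounded convergence, $E\chi_\theta\to0$ as $\theta\to0$. Separating the indices with $|w_i-w_{0i}|>\theta$ gives, with high probability,

$$\|A_N-\mathbb P_N\{dd^T\phi_1(\epsilon,w_0)\}\|\le C\,\mathbb P_N\chi_\theta+C_\theta\Delta_N^2(\hat\beta_*).$$

Hence $A_N\xrightarrow{p}W_2$. Integrating $\phi_1$ from $\epsilon_i$ to $r_i$ and using the same envelope,

$$N^{1/2}\mathbb P_N\{d\,\phi(r,w_0)\}=Z_N-W_2N^{1/2}(\hat\beta_*-\beta)+o_p(1).$$

Since $\phi$ is odd in $r$, substitution in (2.1) gives the expansion.

The $l$th coordinate of $R_N(b)$ is the inner product of $s$ with the vector having entries $N^{-1/2}d_{il}\{\phi(|r_i|,w_i)-\phi(|r_i|,w_{0i})\}$. By (6.1) this vector has norm at most $C\Delta_N(b)$, and normalizing it gives $u$. When $\Psi$ is the identity, the proof does not need (E.4). □

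**PROPOSITION 1 :** For each $M$,

$$\Lambda_N=\sup_{\|t\|\le MN^{-1/2}}\ \max_{|J|\le q}\ \prod_{i\notin J}\frac{\omega_i(\epsilon_i)}{\omega_i(\epsilon_i-d_i^Tt)}=O_p(1).$$

**Proof :** Put $h=MN^{-1/2}$ and $Y_t=\zeta_x(\epsilon-d^Tt)/\zeta_x(\epsilon)-1$. For $\|t\|\le h$,

$$EY_t=-\tfrac12E\int\{\zeta_x(e-d^Tt)-\zeta_x(e)\}^2de\ge-Ch^2 .$$

If $\|t-t'\|\le\theta h$, then

$$|Y_t-Y_{t'}|\le\zeta_x(\epsilon)^{-1}\int_{|v|\le C\theta h}|\zeta_x'(\epsilon-d^Tt'-v)|\,dv .$$

The right side has $L^2$ norm at most $C\theta h$. So $(3/\theta)^q$ brackets of size $C\theta h$ cover the class, for $0<\theta\le1$. Taking $t'=0$ and $\theta=1$ gives an envelope $F_N$ with $\|F_N\|_2\le Ch$.

The expected supremum of the empirical process is at most a constant times the bracketing entropy integral up to $\|F_N\|_2$ (van der Vaart, 1998, Corollary 19.35). Here that integral is $O(h)$. Therefore $\inf_t\sum_iY_{t,i}\ge-O_p(1)$.

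By continuity of translation in $L^2$ and dominated convergence in $x$, $F_N/h$ converges in $L^2$ to a multiple of $|\zeta_x'(\epsilon)|/\zeta_x(\epsilon)$. Thus $NF_N^2$ is uniformly integrable, which gives $\max_iF_{N,i}\xrightarrow{p}0$ and $\sum_iF_{N,i}^2=O_p(1)$. Now use $\log(1+Y)\ge Y-Y^2$ for $|Y|\le\frac12$. Deleting at most $q$ terms changes the logarithm of the product by $o_p(1)$, uniformly. □

**PROPOSITION 2 :** Let $\tilde b$ be an $N^{1/2}$-consistent estimate with values in $\delta_N\mathbb Z^q$, and suppose that $\tau=N^{1/2}\delta_N$ is bounded. Let $K(z)$, $z\in\mathbb R^N$, be an indicator, possibly depending on the design, such that $K(r(\tilde b))=1$ with high probability. Let $u$ be an even direction, and evaluate $u$ and $s$ at $\tilde b$. For each $\gamma>0$ there is a $C$ such that, for large $N$ and all $v>0$,

$$P(|u^Ts|>v)\le\gamma+C\tau^{-q}\sup_b P\big\{|u(b,|\epsilon|)^T\mathrm{sign}(\epsilon)|>v,\ K(\epsilon)=1\big\}.$$

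**Proof :** Choose $M$ and $M'$ so that, outside probability $\gamma$, we have $\|\tilde b-\beta\|\le MN^{-1/2}$, $\Lambda_N\le M'$ and $K(r(\tilde b))=1$. At most $C\tau^{-q}$ grid points $b$ are then possible. For each one, condition on the design and substitute $z=\epsilon-D(b-\beta)$. On the event $\Lambda_N\le M'$, the density of $z$ is at most $M'\prod\omega_i(z_i)$. Summing over $b$ gives the result. □

We shall also use a direct consequence of (6.1). If a consistent smoother has sensitivity $L_N\ge1$ and $\|\tilde b-\hat\beta_*\|\le C/(NL_N)$, then

$$R_N(\tilde b)-R_N(\hat\beta_*)=O_p(N^{-1/2}),\qquad\Delta_N(\tilde b)\le2\Delta_N(\hat\beta_*)+O_p(N^{-1}). \tag{6.2}$$

**Proof of THEOREM 1 :** (a) If $\log L_N\ge N$, use Lemma 1 and $|u^Ts|\le N^{1/2}$. Otherwise round the start with mesh $1/(NL_N)$, so that $\tau\ge L_N^{-3/2}$. Apply Proposition 2 with $K=1$ and $v^2=4q\log L_N$.

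Given the design and $|\epsilon|$, the signs of the errors are independent and fair. Hoeffding's inequality bounds the probability on the right by $2L_N^{-2q}$. Hence $u^Ts=O_p(\ell_N^{1/2})$ at the rounded start, and (6.2) and Lemma 1 finish the proof.

(b) Let $k=\lfloor\ell_N/2\rfloor$, and form $k$ disjoint blocks of $\lfloor N/k\rfloor$ indices. Let $S_l(b)$ be the sum over block $l$ of

$$\xi_i(b)=d_{i1}\{\phi(r_i(b),(1+a_N)w_{0i})-\phi(r_i(b),w_{0i})\}.$$

The envelope $\chi_\theta$ shows that, for each $M$,

$$\sup_{\|b-\beta\|\le MN^{-1/2}}N^{-1/2}\sum_i|\xi_i(b)-\xi_i(\beta)|\xrightarrow{p}0. \tag{6.3}$$

Let $b^0$ be the least squares estimate, let $\nu_l=1\{S_l(b^0)>0\}$, and let $i_0$ be the first index maximizing $|d_{i1}|$. Obtain $\hat\beta_*$ by changing the first coordinate of $b^0$ so that $N^{1/2}|r_{i_0}|$ has fractional part $\sum_{l\le k}\nu_l2^{-l}$. A change of order $O_p(N^{-1/2})$ suffices.

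Let $e_l(\cdot)$ equal the $l$th binary digit after the point on the nonnegative multiples of $2^{-k}$, and be linear in between. For $i$ in block $l$ put

$$w_i=w_{0i}\{1+a_Ne_l(N^{1/2}|r_{i_0}|)\},$$

and put $w_i=w_{0i}$ elsewhere. The sensitivity is at most $Ca_NN^{1/2}2^k\le L_N$ for large $N$. By (6.3), the first coordinate of $R_N(\hat\beta_*)$ is

$$N^{-1/2}\sum_l\nu_lS_l(\hat\beta_*)=N^{-1/2}\sum_lS_l(\beta)_++o_p(1).$$

The $\xi_i(\beta)$ are independent and symmetric, with $E\xi_i^2\le Ca_N^2$. By (E.5), $E|\xi_i|\ge ca_N$. Khintchine's inequality gives $ES_l(\beta)_+\ge ca_N(N/k)^{1/2}$, while the variance of $S_l(\beta)_+$ is at most $Ca_N^2N/k$. Since $k\to\infty$, Chebyshev's inequality shows that $N^{-1/2}\sum_lS_l(\beta)_+\ge ca_Nk^{1/2}$ with high probability. Apply Lemma 1. □

For Theorem 2 we need Theorem 1.1 of Rudelson & Vershynin (2015). If a random vector has independent coordinates with densities bounded by $C_1$, its orthogonal projection on any $k$-dimensional subspace has density bounded by $(CC_1)^k$. Consequently, if $A$ depends only on the design and $AA^T$ has at least $k$ eigenvalues no smaller than $c$, where $k\le q$, then

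$$P(\|A\epsilon\|\le\tau\mid\text{design})\le C_c\,\tau^k\quad\text{for all }\tau>0. \tag{6.4}$$

Put $\tilde d_i=(\mathbb P_Ndd^T)^{-1/2}d_i$, and let $\tilde D$ be the corresponding design matrix. For $g\in\{\pm1\}^N$ let

$$G(g)=N^{-1}\sum_ig_i\tilde d_i\tilde d_i^T .$$

Its eigenvalues lie in $[-1,1]$. For $0<c<1$, let $j_c(g)$ be the number of them that exceed $1-c$ in absolute value. The following count is the source of $\kappa$ in both parts of the theorem.

**PROPOSITION 3 :** For each $\gamma>0$ and each sufficiently small $c$, with high probability

$$\#\{g:j_c(g)\ge j\}\le2^{(1-j\kappa+\gamma)N},\qquad j=0,\dots,q .$$

**Proof :** The case $j=0$ is trivial. If $Q$ is an orthogonal projection of rank $j\ge1$, then $P(Q\Sigma^{-1/2}d\ne0)\ge j\kappa$. Hence for some $\theta_Q>0$,

$$P(\|Q\Sigma^{-1/2}d\|>8\theta_Q)>j\kappa-\gamma/2 .$$

Cover the compact set of rank $j$ projections by finitely many neighborhoods, in each of which $Q\Sigma^{-1/2}d$ moves by less than $\theta_Q$ from its value at the center $Q$. Apply the law of large numbers at the centers, and note that $\max_i\|\tilde d_i-\Sigma^{-1/2}d_i\|\xrightarrow{p}0$. This gives a $\theta>0$ such that, with high probability, every nonzero projection $Q$ satisfies

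$$\#\{i:\|Q\tilde d_i\|>6\theta\}\ge(\kappa\,\mathrm{rank}\,Q-\gamma/2)N. \tag{6.5}$$

Suppose that $j_c(g)\ge j$. Let $Q_+$ and $Q_-$ be the spectral projections of $G(g)$ for the eigenvalues above $1-c$ and below $-1+c$. They are mutually orthogonal, with total rank at least $j$. Since $N^{-1}\sum_{g_i=\pm1}\tilde d_i\tilde d_i^T=(I\pm G)/2$,

$$\sum_i\|Q_{-g_i}\tilde d_i\|^2\le qcN .$$

Thus $\|Q_{-g_i}\tilde d_i\|\le\theta$, apart from at most $qcN/\theta^2$ exceptional indices.

Choose $Q'_\pm$ from a fixed finite set of matrices so that $\|(Q_\pm-Q'_\pm)\tilde d_i\|\le\theta$ for all $i$. By (6.5) applied to $Q_++Q_-$, the set

$$I'=\{i:\max(\|Q'_+\tilde d_i\|,\|Q'_-\tilde d_i\|)>2\theta\}$$

has at least $(j\kappa-\gamma/2)N$ elements. For a nonexceptional $i\in I'$, $g_i$ is the subscript of the larger of the two norms.

So $g$ is determined by the pair $(Q'_+,Q'_-)$, by its values off $I'$, and by the set of at most $qcN/\theta^2$ indices at which this rule fails. For small $c$ there are at most $2^{\gamma N/4}$ such sets. Multiplying the numbers of choices proves the bound. □

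**Proof of THEOREM 2(a) :** By (6.2), the first assertion follows from the second, with mesh $2^{-\lambda N}/N$ and a slightly larger $\lambda$. For the second it suffices to show that $u^Ts=O_p(1)$ for each even direction $u$.

Choose $\gamma>0$ and $0<\rho<1$ with $\gamma+\log_2(1+\rho)<\kappa-\lambda$, and then choose $c$ as in Proposition 3. Put $\tau=N^{1/2}\delta_N$. Let $K(z)$ indicate that the design satisfies the bounds of that proposition and that $N^{-1/2}\|\tilde D^Tz\|\le C_0\tau$. For large $C_0$, the normal equations give $K(r)=1$ with high probability at the rounded start. By Proposition 2 and Markov's inequality, it is enough to prove

$$E\big[\{u(b,|\epsilon|)^T\mathrm{sign}(\epsilon)\}^2K(\epsilon)\big]\le C\tau^q, \tag{6.6}$$

uniformly in $b$. We work conditionally on the design and use a second moment calculation of the low-degree type described by Kunisky, Wein & Bandeira (2019).

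Fix $|\epsilon|$, write $\circ$ for the coordinatewise product, and expand

$$K(s\circ|\epsilon|)=\sum_{I\subset\{1,\dots,N\}}\hat K_I\prod_{i\in I}s_i .$$

The polynomial $(u^Ts)^2$ has degree two, and the sum of its squared coefficients in this basis is at most 3. Let $g_1,\dots,g_N$ be independent signs with mean $\rho$, independent of everything else. By Cauchy–Schwarz,

$$E_s\{(u^Ts)^2K\}\le\frac{\sqrt3}{\rho}\Big(\sum_I\rho^{|I|}\hat K_I^2\Big)^{1/2}=\frac{\sqrt3}{\rho}\Big[E_{s,g}\{K(s\circ|\epsilon|)K(g\circ s\circ|\epsilon|)\}\Big]^{1/2}.$$

By Jensen's inequality, (6.6) follows if $E\{K(\epsilon)K(g\circ\epsilon)\}\le C\tau^{2q}$.

Fix $g$. If both indicators equal one, then both of the sums $N^{-1/2}\sum_{g_i=\pm1}\tilde d_i\epsilon_i$ have norm at most $C_0\tau$. These sums are independent. Their Gram matrices $(I\pm G)/2$ have, between them, $2q-j_c(g)$ eigenvalues that are at least $c/2$. By (6.4), the probability is at most $C\tau^{2q-j_c(g)}$.

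Each $g$ has probability at most $\{(1+\rho)/2\}^N$, and $\tau\ge2^{-\lambda N}$. Proposition 3 therefore gives

$$E_g\,\tau^{-j_c(g)}\le1+\sum_{j=1}^q(1+\rho)^N2^{\{\gamma-j(\kappa-\lambda)\}N}=1+o(1).$$

This proves (6.6). □

**PROPOSITION 4 :** Let $\lambda_1>\kappa$, and let $r$ be the vector of exact least squares residuals. There are a ball $B$ with $P(d\in B)>0$, and a vector $e$ with $e^Td\ge1$ on $B$, for which the following holds. Uniformly over the sign vectors $g$ satisfying

$$\Big\|\sum_ig_id_ir_i\Big\|\le2^{-\lambda_1N}, \tag{6.7}$$

$g$ is constant on $I_B=\{i:d_i\in B\}$ apart from $o_p(N)$ indices.

**Proof :** Choose $\gamma>0$ with $\kappa+2\gamma<\lambda_1$. Choose a subspace $V$, of codimension $k\ge1$, with $P(d\notin V)<k\kappa+\gamma$. With high probability the set $J=\{i:d_i\notin V\}$ has at most $(k\kappa+\gamma)N$ elements.

Let the columns of $U$ be an orthonormal basis of $\{De:e\perp V\}$. The rows of $U$ vanish off $J$, and $U=N^{-1/2}\tilde DO$ for a $q\times k$ matrix $O$ with orthonormal columns. Let $\Pi=\tilde D\tilde D^T/N$ be the hat matrix, let $\Gamma=\mathrm{diag}(g)$, and put $A_g=U^T\Gamma(I-\Pi)$. This matrix depends on $g$ only through its restriction to $J$, and

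$$A_gA_g^T=O^T\{I-G(g)^2\}O .$$

Fix a small $c$, and let $j'(g)$ count the eigenvalues of $A_gA_g^T$ below $c$. The min-max principle gives $j_c(g)\ge j'(g)$. By Proposition 3, the number of restrictions to $J$ having $j'(g)=j$ is at most

$$2^{|J|-N}\,2^{(1-j\kappa+\gamma)N}\le2^{\{(k-j)\kappa+2\gamma\}N}.$$

Inequality (6.7) implies $\|A_g\epsilon\|\le C2^{-\lambda_1N}$. By (6.4), this has conditional probability at most $C2^{-(k-j)\lambda_1N}$. A union bound over $j<k$ shows that, with high probability, every solution of (6.7) has $j'(g)=k$. That is,

$$\|(I-\Pi)\Gamma De\|^2\le c\|De\|^2\quad\text{for all }e\perp V. \tag{6.8}$$

Take a point $d_*\notin V$ in the support of $d$, and $e\perp V$ with $e^Td_*=2$. Write $\Pi\Gamma De=Df_g$. Since $\|Df_g\|\le\|De\|$, we have $\|f_g\|\le C_1$, where $C_1$ depends on neither $g$ nor $c$. Let $B$ be a ball about $d_*$, of diameter at most $1/C_1$, on which $e^Td\ge1$.

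By (6.8), all but $4c\|De\|^2\le CcN$ indices satisfy $|g_ie^Td_i-f_g^Td_i|<\frac12$. Two such indices $i,l\in I_B$ with $g_i\ne g_l$ would give $|f_g^T(d_i-d_l)|>1$, which is impossible. Since $c$ is arbitrarily small, the result follows. □

**Proof of THEOREM 2(b) :** Choose $\kappa<\lambda_1<\lambda_2<\lambda_3<\lambda$, and take $B$ and $e$ from Proposition 4. Define a probability on $\sigma\in\{\pm1\}^N$ by

$$\mu(\sigma)\ \propto\ \exp\Big\{-2^{\lambda_3N}\Big\|\sum_i\sigma_id_i|r_i(b)|\Big\|\Big\}.$$

Let $i_0$ be the first index in $I_B$. Put $m_i=E_\mu(\sigma_i\sigma_{i_0})$ for $i\in I_B$, and $m_i=0$ otherwise.

The exponent is Lipschitz in $b$ with constant $CN2^{\lambda_3N}$. Along a line segment, the derivative of $m_i$ is almost everywhere the $\mu$-covariance of $\sigma_i\sigma_{i_0}$ with the derivative of the exponent. So $m$ has sensitivity $2^{\lambda N}$.

Now evaluate the residuals and their signs $s$ at the start. These residuals are within $C2^{-\lambda N}$ of the exact ones, and with high probability no residual of either kind is zero. Call $\sigma$ *good* if $\|\sum\sigma_id_i|r_i|\|\le2^{-\lambda_2N}$. For $\sigma=s$ this norm is at most $CN2^{-\lambda N}$. Hence for large $N$, $s$ is good and

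$$\mu(\sigma\text{ is not good})\le2^N\exp\{1-2^{(\lambda_3-\lambda_2)N}\}\to0 .$$

The product of a good $\sigma$ with the signs of the exact residuals satisfies (6.7). Apply Proposition 4 to the products formed from $\sigma$ and from $s$. Every good $\sigma$ then agrees with $s$ or with $-s$ on $I_B$, apart from $o_p(N)$ indices. Consequently the average over $l\in I_B$ of

$$N^{-1}\sum_{i\in I_B}|E_\mu(\sigma_i\sigma_l)-s_is_l|$$

tends to zero in probability and, being bounded, in mean. Given the set $I_B$, its observations are exchangeable, so the term $l=i_0$ has the same mean as the average. Thus

$$N^{-1}\sum_{i\in I_B}(m_i-s_is_{i_0})^2\xrightarrow{p}0. \tag{6.9}$$

The weights $w_i^0(1+a_Nm_i)$ are consistent. Since $w^0$ adapts, Lemma 1 shows that its remainder $R_N$ is $o_p(1)$. For the new weights, therefore,

$$R_N=a_NN^{-1/2}\sum_id_is_im_ih_i+o_p(1),\qquad h_i=w_i^0\int_0^1\frac{\partial\phi}{\partial w}\{|r_i|,w_i^0(1+va_Nm_i)\}\,dv .$$

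By (E.5), for $a_N\le\frac12$ we have $\frac12\phi(|r_i|,w_i^0/2)\le h_i\le Cw_i^0|r_i|$. In particular $\mathbb P_Nh^2=O_p(1)$. Using (6.9), Cauchy–Schwarz and (6.1),

$$\frac{s_{i_0}e^TR_N}{a_NN^{1/2}}=N^{-1}\sum_{i\in I_B}e^Td_i\,h_i+o_p(1)\ \ge\ \tfrac12E\{1_B(d)\,\phi(|\epsilon|,w_0/2)\}+o_p(1).$$

The expectation is positive. Since $Z_N=O_p(1)$ and $a_NN^{1/2}\to\infty$, Lemma 1 completes the proof. □

**Proof of COROLLARY 1 :** Put $a_N=N^{-1/2}\log N$ and estimate the variance by $(1+a_Nm_i)^{-1}$, with $m$ from Theorem 2(b). On any input this is within $Ca_N$ of $v_0=1$. So (A.2) holds, and (A.3) holds with $\alpha(2)=1$. CRS allow their floor $\eta_N$ to be imposed by taking a maximum, and it is then inactive. Theorem 2(b) gives the divergence.

To obtain polynomial time we compute $m$ differently, by the method of Lagarias & Odlyzko (1985) and Frieze (1986). Consider the lattice of vectors

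$$\Big(n,\ \sum_in_i\lfloor2^{N^2}|r_i|\rfloor\Big),\qquad n\in\mathbb Z^N .$$

By (1.3), the choice $n=s$ gives a vector of length at most $2N$. The algorithm of Lenstra, Lenstra & Lovász (1982) finds, in polynomial time, a nonzero lattice vector within a factor $2^{(N-1)/2}$ of the shortest. Its length is at most $\varrho=N2^{(N+1)/2}$, and so $|\sum n_i|r_i||\le2N\varrho\,2^{-N^2}$.

With $z=n\circ s$, this sum equals $\sum(z_i-\bar z)\epsilon_i$. A nonconstant integer vector $z$ has $\sum(z_i-\bar z)^2\ge\frac12$. By (6.4), the probability that some nonconstant $z$ of length at most $\varrho$ meets the bound is at most $C(3\varrho)^NN\varrho\,2^{-N^2}\to0$.

Hence with high probability $m_i=\mathrm{sign}(n_in_1)$ equals $s_is_1$ for all $i$. In that case $|\hat\beta-\bar y|=a_N\mathbb P_N|r|/\{1+O(a_N)\}$. □

**PROPOSITION 5 :** Let $|J|=q$, let the $s_i$, $i\notin J$, be independent fair signs, and let $s_i=0$ on $J$. For each $C_0$ and large $N$, uniformly over $J$ and fixed $u$ with $\|u\|\le1$,

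$$E_s\Big[(u^Ts)^2\,1\Big\{\Big\|\sum_id_is_i\Big\|\le C_0\Big\}\Big]\le CN^{-q/2}.$$

**Proof :** We use Esseen's smoothing device. For small $c$, the indicator of $\|z\|\le C_0$ is bounded by a constant times $\prod_l\{\sin(cz_l)/(cz_l)\}^2$. This function is the Fourier integral of a bounded function supported on $[-2c,2c]^q$. Take $c$ so small that $\theta_i=\xi^Td_i$ satisfies $|\theta_i|\le1$ for $\xi$ in this cube. With all indices outside $J$,

$$E_s\big\{(u^Ts)^2e^{\sqrt{-1}\sum\theta_is_i}\big\}=\Big\{\sum_iu_i^2-\sum_{i\ne l}u_iu_l\tan\theta_i\tan\theta_l\Big\}\prod_i\cos\theta_i .$$

Put $S=\sum\theta_i^2$. The absolute value of the display is at most $(1+3S)e^{-S/2}\le Ce^{-S/4}$, and $S\ge c'N\|\xi\|^2$ for large $N$. Integration over $\xi$ gives the bound. □

**Proof of THEOREM 3 :** We show that $u^Ts=O_p(1)$ for every even direction. As in Bassett & Koenker (1978), we sum over the set $J$ of $q$ fitted observations.

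Condition on the design, and fix $J$ with $D_J$ nonsingular. Put $t=D_J^{-1}\epsilon_J$, and $z_i=\epsilon_i-d_i^Tt$ for $i\notin J$. The joint density of $(t,z)$ is

$$|\det D_J|\prod_{j\in J}\omega_j(d_j^Tt)\prod_{i\notin J}\omega_i(z_i+d_i^Tt). \tag{6.10}$$

In particular the $z_i$ are almost surely nonzero. If the start fits $J$, then $\hat\beta_*=\beta+t$ and $u$ is a function of $t$ and $|z|$. The subgradient condition for a minimum gives $\|\sum_{i\notin J}d_is_i\|\le q\sup\|d\|$.

Restrict to the event that $\|\hat\beta_*-\beta\|\le MN^{-1/2}$ and $\Lambda_N\le M'$. By Proposition 1, its complement has arbitrarily small limiting probability. On this event (6.10) is at most $C\prod_{i\notin J}\omega_i(z_i)$. Under that product density the signs are fair and independent of $|z|$, so Proposition 5 applies.

There are at most $N^q$ sets $J$, and $t$ ranges over a ball of volume $CN^{-q/2}$. The restricted probability that $|u^Ts|>v$ is therefore at most

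$$C\,N^q\cdot N^{-q/2}\cdot v^{-2}N^{-q/2}=Cv^{-2}.$$

Lemma 1 completes the proof. □

**Proof of THEOREM 4 :** (a) A bounded number of grid points lie within $MN^{-1/2}$ of $\beta$, so it suffices to treat a nonrandom sequence $b=\beta+t$ of them. Given the design and the absolute residuals, the signs are independent. Call their means $\mu_i$.

Let $f_+$ and $f_-$ be the conditional densities of $r_i$ and $-r_i$ given the design, with respect to a symmetric dominating measure. The two laws are translates of $F$ at distance $2|d_i^Tt|$. Hence

$$E(\mu_i^2\mid\text{design})=\int_{(0,\infty)}\frac{(f_+-f_-)^2}{f_++f_-}\le2H^2(2|d_i^Tt|)\le CH^2(N^{-1/2}),$$

where the last step uses $H(kh)\le kH(h)$ for positive integers $k$. Thus

$$|u^Ts|\le|u^T(s-\mu)|+\|\mu\|=O_p\{1+N^{1/2}H(N^{-1/2})\},$$

and Lemma 1 applies.

(b) For the uniform law, $H^2(h)=h$ when $h\le2$, which gives the first claim. For the second, take $w_i=\frac12$ if $|r_i|>1$ and $w_i=1$ otherwise. Put $t=\hat\beta_*-\beta$. At each of the relevant grid points, the number of residuals with $|r_i|>1$ is $N|t|/2+o_p(N^{1/2})$, and each of them equals $-\mathrm{sign}(t)+O(|t|)$. The accuracy is therefore $N^{-1/4}$, and $T_N=N^{1/2}t/4+o_p(1)$. For the rounded mean this does not tend to zero.

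(c) Inequality (5.1) already fails among nonnegative $\psi$. To see this, let $\pi$ be a smooth cutoff with values in $[0,1]$, equal to one on the support of a given $\psi$. Then $\psi$ is the difference of the nonnegative functions $\psi_1=\pi(\psi^2+\theta^2)^{1/2}$ and $\psi_1-\psi$. Letting $\theta\to0$, a bound for nonnegative functions would extend to all $\psi$.

After rescaling and odd extension, we obtain odd, continuously differentiable, compactly supported functions $\psi_k$. They vanish on $[-c_0,c_0]$, are nonnegative on $(0,\infty)$, and satisfy

$$\int\psi_k^2\,dF\le1/k,\qquad\Big|\int\psi_k'\,dF\Big|\ge k .$$

Put $w_i=1+\psi_k(r_i)/r_i$, with the value 1 at $r_i=0$. This is a positive, even, Lipschitz function of $r_i$. For fixed $k$ we have $\Delta_N^2\le C/k+o_p(1)$ and

$$R_N=N^{-1/2}\sum_id_i\psi_k(\epsilon_i)-\Big(\int\psi_k'\,dF\Big)\,\Sigma\,N^{1/2}(\hat\beta_*-\beta)+o_p(1).$$

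The first term has second moment at most $C/k$. Let $k=k_N\to\infty$ so slowly that both $o_p(1)$ terms still tend to zero and the sensitivity stays below $L_N$. The smoother is then consistent and $\|R_N\|\xrightarrow{p}\infty$. The result follows from Lemma 1. □
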